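\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Smooth}{\textsc{Smooth}}

\title{Privacy in Subexponential Time via the Circumcenter Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the \emph{circumcenter mechanism}, a differentially private
mechanism for arbitrary low-sensitivity queries, linear or not. Given
polynomially many such queries on $n$ records from a domain of polynomial
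size, it answers all of them with the nearly optimal error $\tilde O(\sqrt n)$
in time $2^{\tilde O(\sqrt n)}$. Earlier mechanisms with this guarantee, such
as the median mechanism, search the space of all databases and take time
exponential in $n$.

We also prove that this running time is optimal, up to logarithmic factors in
the exponent, among mechanisms that access the queries by evaluating them. Even
when each record is one bit, a private mechanism that makes $2^{o(\sqrt n)}$
evaluations has error $\Omega(\min\{n,\sqrt{k/\log n}\})$ on $k\ge n$ queries.
Up to logarithmic factors, it is no more accurate than adding independent noise
or ignoring the data. The lower bound is unconditional, and it shows that no
efficient black-box mechanism can take the place of the median mechanism.
\end{abstract}

\section{Introduction}

Many statistics of a sensitive data set are not counts. The cost of the best
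clustering of the records is one example, and the training error of the best
classifier in a given family is another. What makes such statistics suitable
for private release is their \emph{low sensitivity}: after scaling, no single
record can change them by more than $1$. Differential privacy was developed
from the start for queries of this generality~\cite{DMNS06}.

To be precise, fix a domain $X$ and a database size $n$. A mechanism is
\emph{$(\eps,\delta)$-differentially private} if replacing one record of a
database $x\in X^n$ increases the probability of any event by at most a factor
$e^{\eps}$ plus an additive $\delta$. One low-sensitivity query can be answered
privately with error $O(1/\eps)$. Given $k$ of them, we can add independent
Gaussian noise to each answer~\cite{DKMMN06}. This evaluates each query once
and has error $\tilde O(\sqrt k/\eps)$. Since a low-sensitivity query varies by
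at most $n$, the answers become useless when $k$ reaches about $n^2$.

Is it possible to go further? For counting queries the answer is well
understood. Blum, Ligett, and Roth~\cite{BLR08} showed how to answer
exponentially many of them, and Roth and Roughgarden~\cite{RR10} did so
interactively with their \emph{median mechanism}. Roth and Roughgarden also
gave an implementation that runs in time polynomial in $n$, $k$, and $|X|$ and
is accurate for almost all input distributions. They asked for the same running
time with worst-case accuracy, and Hardt and Rothblum~\cite{HR10} achieved it
with private multiplicative weights.

Multiplicative weights needs linear queries, however, and the median mechanism
does not. If it is initialized with the set of all databases, the median
mechanism answers $k$ arbitrary low-sensitivity queries with error
$\sqrt{n\log|X|}\cdot\mathrm{polylog}(k/\delta)/\eps$; see~\cite{DR14,BNSSSU16}.
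The boosting mechanism of Dwork, Rothblum, and Vadhan~\cite{DRV10} has a similar
guarantee when the queries are given in advance. The factor $\sqrt n$ is
necessary~\cite{DN03}. Both mechanisms rely on exhaustive search through $X^n$,
which takes time $2^n$ even when $|X|=2$. To our knowledge, no mechanism with
a comparable guarantee and running time $2^{o(n)}$ was known.

How much of this search is necessary? The cryptographic hardness results for
counting queries~\cite{DNRRV09,Ull13} do not say, as they concern mechanisms
that have no time to enumerate $X$. De~\cite{De12} showed that nonlinear
queries need more noise than counting queries when $\delta=0$, but that
obstacle is not a computational one. Recent work on the query complexity of
private computation~\cite{LRSS25,BLMS26} concerns a single statistic with no
trusted sensitivity bound. In our setting a single query is trivial, and the
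difficulty lies in correlating the answers to many.

\subsection{Our Results}

We give a non-interactive mechanism for $k$ arbitrary low-sensitivity queries,
which we call the \emph{circumcenter mechanism}. With
$L=\Theta(\log(nk|X|/\eps\delta))$, it has
\[
\text{error}\quad O\!\left(\frac{L^2\sqrt{n\ln|X|+L}}{\eps}\right)
\qquad\text{and running time}\quad
\exp\!\left(O\!\left(\frac{L^5\sqrt n}{\eps}\right)\right);
\]
see Theorem~\ref{thm:upper}. Privacy, accuracy, and running time are guaranteed
for every database and every list of queries. The mechanism accesses the
queries only by evaluating them on databases of its choice.
\emph{Nearly optimal error for general low-sensitivity queries is therefore
attainable in subexponential time.}

We then prove a matching lower bound for all mechanisms that access the queries
in this way, interactive or not (Theorem~\ref{thm:lower}). There is a constant
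$c>0$ such that, for $X=\{0,1\}$ and $k\ge n$, every $(1,1/n)$-differentially
private mechanism with error $c\min\{n,\sqrt{k/\ln n}\}$ makes more than
$2^{c\sqrt n}$ evaluations.

Together the two theorems describe the trade-off between time and error.
Suppose that $k\ge n$ and $|X|$ are polynomial in $n$, and that
$(\eps,\delta)=(1,1/n)$. Error $\min\{n,\tilde O(\sqrt k)\}$ takes $k$
evaluations, and error $o(\sqrt n)$ is impossible.
\emph{For every error between $\sqrt n\,\mathrm{polylog}(n)$ and
$c\min\{n,\sqrt{k/\ln n}\}$, the optimal black-box running time is
$2^{\tilde\Theta(\sqrt n)}$.}

\subsection{The Main Ideas}

As in the median mechanism, a few noisy answers define a public set $V$ of
databases consistent with them, and we would like to report the median of each
query under some distribution on $V$. The set $V$ can be a tiny part of $X^n$,
and the only member we know how to find is the private database $x$. Any fast
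exploration of $V$ must start at $x$, and its result must then be made to
forget where it started.

We encode the values of all queries on a database $y$ as a vector $F(y)$, and
alternate between two operations. \emph{Smoothing} replaces $F(y)$ by a
combination of vectors found by exploring from $y$. It turns a map whose image
has diameter $\Lambda$ into a map of sensitivity $\Lambda/\ell$, for a parameter
$\ell$. \emph{Shrinking} releases a noisy random projection of the smoothed
vector of $x$ and discards the databases that disagree with it. It turns a map
of sensitivity $\Lambda/\ell$ into one whose image has diameter
$\tilde O(\sqrt n)\cdot\Lambda/\ell$. With $\ell=\tilde O(\sqrt n)$, the two
operations together halve the diameter. After logarithmically many repetitions,
the vector of $x$ can be released almost exactly.

The main work is to smooth cheaply. A natural attempt is to take the
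circumcenter of the image of a Hamming ball around $y$ and to average over the
radius. With radii up to $N$ this costs $2^{\tilde O(N)}$ and gives sensitivity
$\Lambda/\sqrt N$. We would need $N\approx n$, which is exhaustive search again.
We obtain sensitivity about $\Lambda/N$ at the same cost. Each database grows a
ball in $N$ phases by absorbing the balls of a few other databases, and it
learns which ones to consult by a reweighting rule adapted from
Clarkson~\cite{Cla95}. Two databases at distance $d$ then have nearly the same
center in all but $O(d)$ phases. A second procedure converts this agreement at
long distances into low sensitivity, one scale at a time.

For the lower bound, we hide a tree of depth $\Theta(n)$ in the hypercube, and
let the value of each query perform a random walk along it. A mechanism that
could tell which way the root lies could answer accurately and privately by
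moving toward it. We show that a mechanism that cannot tell must have error
about $\sqrt k$. To conceal the direction of the root, we place traps on the
edges that take effect only after a random delay. A large subtree avoids all
the traps, but following it for $\Theta(n)$ steps takes $2^{\Omega(\sqrt n)}$
attempts.

Several ingredients have precedents. The outer loop of our mechanism is the
boosting method of~\cite{DRV10}. Random projections~\cite{JL84} were used for
private release of linear queries by Nikolov~\cite{Nik23}. Circumcenters are a
classical way to obtain a canonical point of a bounded set~\cite{BT72}, and our
passage between scales is modeled on Ball's inequality for Markov chains in
Hilbert space~\cite{Bal92}. Trees that mislead a search appear in work of
Stockmeyer~\cite{Sto85} and of Gily\'en, Hastings, and Vazirani~\cite{GHV21};
the latter suggested our traps. The last step of the lower bound combines ideas
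from packing~\cite{HT10} and fingerprinting~\cite{BUV14} arguments.

\section{Preliminaries}

Let $X$ be a finite domain with $|X|\ge2$. A \emph{database} is an element of
$X^n$. We write $|x-y|$ for Hamming distance and call $x,y$ \emph{neighbors} if
$|x-y|=1$. A \emph{query} is a function $f:X^n\to\bR$ with $|f(x)-f(y)|\le1$
for all neighbors $x,y$.\footnote{Both of our theorems carry over to unordered
databases. For the upper bound, order the records at random. For the lower
bound, use the domain $[n]\times\{0,1\}$, read a multiset as the bit string that
indicates which elements $(i,1)$ it contains, and divide the queries by $2$.}

A \emph{mechanism} $\cM$ receives a database $x$ and black-box access to queries
$f_1,\ldots,f_k$, and outputs a vector in $\bR^k$. An \emph{evaluation} names a
database $y$ and returns $f_1(y),\ldots,f_k(y)$. Evaluations may be chosen
adaptively and may depend on $x$. They are not part of the output. In running
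times, we count as one step an evaluation, a draw from a standard distribution,
or an elementary operation on query values and noise.

\begin{definition}
A mechanism is \emph{$(E,\beta)$-useful} if, for all queries and every database
$x$, its output $a$ satisfies $\max_i|a_i-f_i(x)|\le E$ with probability at
least $1-\beta$.
\end{definition}

\begin{definition}
A mechanism is \emph{$(\eps,\delta)$-differentially private} if, for all
queries, all neighbors $x,x'$, and every measurable $S\subseteq\bR^k$,
\begin{equation}\label{eq:dp}
\Pr[\cM(x)\in S]\le e^{\eps}\Pr[\cM(x')\in S]+\delta .
\end{equation}
\end{definition}

We use the composition theorem for concentrated differential privacy in the
following form.

\begin{proposition}[\cite{BS16}]\label{prop:comp}
Fix two inputs to a process that makes a sequence of releases, and fix numbers
$\eps_i\ge0$. Suppose that, given any values of the earlier releases, the two
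distributions of the $i$th release either have likelihood ratio in
$[e^{-\eps_i},e^{\eps_i}]$, or are Gaussians with covariance $\sigma^2I$ and
means at most $\eps_i\sigma$ apart. Let $\rho=\frac12\sum_i\eps_i^2$. Then for
every $\delta'\in(0,1)$ the two distributions of the whole sequence
satisfy~\eqref{eq:dp} with parameters
$(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta')$.
\end{proposition}

Norms without a subscript are Euclidean. For a standard Gaussian vector
$g\in\bR^m$, the Chernoff bound gives
\begin{equation}\label{eq:chi}
\Pr\bigl[\,\|g\|\notin[\tfrac12\sqrt m,\,2\sqrt m]\,\bigr]\le2e^{-m/4}.
\end{equation}

The \emph{circumball} of a finite nonempty set $A\subset\bR^K$ is the unique
smallest closed ball containing it. Its center $c(A)$ is the
\emph{circumcenter}, and its radius is $R(A)$. It is standard that $c(A)$ is a
convex combination $\sum_a\lambda_a a$ of at most $K+1$ points of $A$ at
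distance exactly $R(A)$ from it, and that these points have the same circumball
as $A$. Expanding $\sum_a\lambda_a\|a-z\|^2$ shows that
\begin{equation}\label{eq:ball}
\|z-c(A)\|^2\le r^2-R(A)^2
\quad\text{whenever $A$ lies within distance $r$ of $z$.}
\end{equation}
The circumcenter of a set of rational points can be found in polynomial time by
convex quadratic programming~\cite{KTK80}. It solves a linear system determined
by at most $K+1$ of the points, so its bit length exceeds theirs by a factor of
at most $\mathrm{poly}(K)$.

Finally, the \emph{weight} of a linear combination is the sum of the absolute
values of its coefficients.

\section{The Circumcenter Mechanism}\label{sec:mech}

The mechanism relies on one subroutine. We state its guarantee here and prove
it in Section~\ref{sec:smooth}. Consider a set $V\subseteq X^n$ and a map
$F:V\to\bR^K$. A \emph{probe} of $(V,F)$ at $y$ reports whether $y\in V$ and, if
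so, returns $F(y)$.

\begin{theorem}[Smoothing]\label{thm:smooth}
Let $\ell$ be a power of two, let $q\ge100\log_2(2\ell)$ and $L\ge1$ be
integers, and put $N=q\ell$ and $P=n|X|KNL$. There is a procedure that, given a
table of random bits, defines a map $\hat F=\Smooth(V,F)$ from $V$ to $\bR^K$.
For every $(V,F)$, with probability at least $1-e^{-L}$ over the table:
\begin{enumerate}
\item[(a)] $\|\hat F(y)-\hat F(y')\|\le\diam(F(V))/\ell$ for all neighbors
$y,y'\in V$;
\item[(b)] every $\hat F(y)$ is an affine combination of points of $F(V)$ with
weight at most $1+16/q$.
\end{enumerate}
For every table, one value of $\hat F$ can be computed with $P^{O(N)}$ probes.
If the values of $F$ are rational with bit length $B$, this takes
$P^{O(N)}\mathrm{poly}(B)$ additional time and the result has bit length
$P^{O(N)}B$.
\end{theorem}

Fix $\eps\in(0,1]$ and $\delta\in(0,1/2]$. By subtracting from each query its
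value on a fixed public database, we may assume that $|f_i|\le n$ everywhere.
Let $K=k(2n+1)$, and define $F_0:X^n\to\{0,1\}^K$ by
\[
F_0(y)_{i,\theta}=\mathbf 1[f_i(y)\le\theta],
\qquad i\in[k],\ \theta\in\{-n,\ldots,n\}.
\]
A point in the convex hull of $F_0(V)$ lists the distribution functions of all
the queries under a single distribution on $V$.

For a large absolute constant $C_0$, we set
\begin{gather}
L=C_0\Bigl\lceil\ln\frac{nk|X|}{\eps\delta}\Bigr\rceil,\qquad
m=100\lceil n\ln|X|+L\rceil,\qquad T=\lceil3\ln k\rceil+1;\label{eq:par1}\\
\eps_0=\frac{\eps}{8\sqrt{mTL}},\qquad
\lambda=\frac L{\eps_0}+1,\qquad \mu=\frac{2T}{\eps_0};\label{eq:par2}\\
\tau=\lceil\log_2(100\sqrt K)\rceil,\qquad
\Lambda_s=2^{-s}\sqrt K,\qquad
\sigma_s=\frac{\Lambda_s}{16\sqrt m}.\label{eq:par3}
\end{gather}
We call $\Smooth$ with $q=200L$ and with $\ell$ the least power of two that is
at least $50\sqrt{\tau+1}/\eps_0$. For large $C_0$ we have $T,\tau\le L$ and
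$q\ge100\log_2(2\ell)$. The mechanism appears in Figure~\ref{fig:mech}.

\begin{figure}[t]
\hrule\medskip
\begin{enumerate}
\item For each round $t=1,\ldots,T$:
\begin{enumerate}
\item Draw and release $m$ independent indices from the distribution
$w_t(i)\propto\exp(\sum_{t'<t}\loss_{t'}(i))$ on $[k]$. For each draw $i$,
release $f_i(x)+\Lap(1/\eps_0)$. Let $V_0$ be the set of databases that agree
with all $m$ released values up to $\pm\lambda$.
\item For each stage $s=1,\ldots,\tau$:
\begin{enumerate}
\item If $x\notin V_{s-1}$, halt and output zeros. Otherwise let
$F_s=\Smooth(V_{s-1},F_{s-1})$, using a fresh table.
\item Draw an $m\times K$ matrix $\Pi_s$ with independent $\mathcal N(0,1/m)$
entries. Release $z_s=\Pi_sF_s(x)+\mathcal N(0,\sigma_s^2I)$.
\item Let $V_s=\{y\in V_{s-1}:\|\Pi_sF_s(y)-z_s\|\le\Lambda_s/4\}$.
\end{enumerate}
\item Release $u=F_\tau(x)+\mathcal N(0,I/(10^4L))$. Let $a_{t,i}$ be the least
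$\theta$ with $u_{i,\theta}\ge1/2$, or $n$ if there is none.
\item Let
$\loss_t(i)=\min\{1,\ \max\{0,\,|a_{t,i}-f_i(x)|-2\lambda-1\}/\mu\}$.
\end{enumerate}
\item For each $i$, output a median of $a_{1,i},\ldots,a_{T,i}$.
\end{enumerate}
\caption{\textsf{The Circumcenter Mechanism on database $x$.}}\label{fig:mech}
\medskip\hrule
\end{figure}

Step~1(a) produces a set $V_0$ in which every database is accurate for most
queries under $w_t$. Step~1(b) alternates smoothing and shrinking. Step~1(c)
releases a point close to the convex hull of $F_0(V_0)$ and reads medians from
it. Step~1(d) shifts weight toward the queries that were answered badly; the
losses themselves are kept secret.

The sets $V_s$, the maps $F_s$, and the tables are never written out in full.
The mechanism probes $(V_s,F_s)$ recursively where it needs to, and it draws
each table entry the first time that entry is read.

\section{Analysis of the Circumcenter Mechanism}

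This section derives our upper bound from Theorem~\ref{thm:smooth}.

\begin{theorem}\label{thm:upper}
The circumcenter mechanism is $(\eps,\delta)$-differentially private and
$(E,\delta)$-useful, where
\[
E=O\!\left(\frac{L^2\sqrt{n\ln|X|+L}}{\eps}\right).
\]
On every input it runs in time $\exp(O(L^5\sqrt n/\eps))$.
\end{theorem}

Both utility and privacy rest on the following description of a typical
execution.

\begin{lemma}\label{lem:typical}
With probability at least $1-\delta/10$, all of the following hold in every
round.
\begin{enumerate}
\item[(i)] Every call to $\Smooth$ satisfies (a) and (b) of
Theorem~\ref{thm:smooth}, and $\Pi_s$ changes the distances between points of
$F_s(V_{s-1})$ by a factor in $[1/2,2]$.
\item[(ii)] For $0\le s\le\tau$, we have $\diam(F_s(V_s))\le\Lambda_s$, and
$V_s$ contains $x$ and all of its neighbors.
\item[(iii)] Every $y\in V_0$ satisfies
$\Pr_{i\sim w_t}[\,|f_i(y)-f_i(x)|>2\lambda\,]\le1/100$.
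\item[(iv)] $\|u-F_\tau(x)\|_\infty\le1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the execution in order and exclude events of conditional probability
at most $e^{-L}$ each.

First, exclude each event that a Laplace variable exceeds $\lambda-1$ in
absolute value. Then $V_0$ contains $x$ and its neighbors, and each $y\in V_0$
agrees with $x$ up to $\pm2\lambda$ on all sampled queries. A database that
violates the inequality in~(iii) agrees with $x$ in this way with probability at
most $e^{-m/100}\le|X|^{-n}e^{-L}$. A union bound gives~(iii). Clearly
$\diam(F_0(V_0))\le\Lambda_0$.

In stage $s$, exclude the failure of $\Smooth$. The set $F_s(V_{s-1})$ has at
most $|X|^n$ points and is determined before $\Pi_s$ is drawn.
By~\eqref{eq:chi}, $\Pi_s$ violates~(i) with probability at most
$2|X|^{2n}e^{-m/4}\le e^{-L}$. Exclude this, and also the event that the noise in
$z_s$ has norm greater than $2\sigma_s\sqrt m=\Lambda_s/8$. The set
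$\Pi_sF_s(V_s)$ has diameter at most $\Lambda_s/2$, so
$\diam(F_s(V_s))\le\Lambda_s$. For a neighbor $x'$ of $x$,
\begin{equation}\label{eq:sens}
\|\Pi_sF_s(x')-\Pi_sF_s(x)\|\le\frac{2\Lambda_{s-1}}{\ell}
=\frac{4\Lambda_s}{\ell}\le\frac{\Lambda_s}8 .
\end{equation}
Hence $x$ and $x'$ belong to $V_s$.

Finally, (iv) fails with probability at most $2Ke^{-50L}\le e^{-L}$. We have
excluded at most $T(m+3\tau+2)=O(nL^2)$ events, and their total probability is
at most $\delta/10$ when $C_0$ is large.
\end{proof}

\subsection{Utility of the Circumcenter Mechanism}

\begin{lemma}\label{lem:weak}
In an execution that satisfies Lemma~\ref{lem:typical}, every round has
$\mathbb E_{i\sim w_t}[\loss_t(i)]\le1/25$.
\end{lemma}

\begin{proof}
By repeated use of Theorem~\ref{thm:smooth}(b), $F_\tau(x)$ is an affine
combination of points of $F_0(V_0)$ with weight at most $(1+16/q)^\tau\le1.1$.
It therefore equals $(1+\eta)p-\eta p'$, where $0\le\eta\le0.05$ and $p,p'$ lie
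in the convex hull of $F_0(V_0)\subseteq[0,1]^K$. Write
$p=\mathbb E_{y\sim\nu}F_0(y)$ for a distribution $\nu$ on $V_0$. By~(iv),
\[
\bigl|u_{i,\theta}-\Pr_{y\sim\nu}[f_i(y)\le\theta]\bigr|\le0.15
\quad\text{for all } i,\theta .
\]
By~(iii) and Markov's inequality, the queries $i$ with
$\Pr_{y\sim\nu}[|f_i(y)-f_i(x)|>2\lambda]>1/4$ have $w_t$-mass at most $1/25$.
For every other query, $u_{i,\theta}\le0.4$ when $\theta<f_i(x)-2\lambda$, and
$u_{i,\theta}\ge0.6$ when $\theta\ge\min\{n,f_i(x)+2\lambda\}$. Thus
$|a_{t,i}-f_i(x)|\le2\lambda+1$, and the loss is zero.
\end{proof}

\begin{lemma}\label{lem:useful}
In an execution that satisfies Lemma~\ref{lem:typical}, every output has error
at most $2\lambda+1+\mu=O(L^2\sqrt m/\eps)$.
\end{lemma}

\begin{proof}
Let $Z_t=\sum_i\exp(\sum_{t'\le t}\loss_{t'}(i))$, so that $Z_0=k$. Since
$e^z\le1+(e-1)z$ on $[0,1]$, Lemma~\ref{lem:weak} gives
$Z_t\le e^{0.07}Z_{t-1}$. Hence $\sum_t\loss_t(i)\le\ln k+0.07T<T/2$ for each
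$i$. More than half of the rounds have $\loss_t(i)<1$, and in each of these
$a_{t,i}$ has error at most $2\lambda+1+\mu$. The median inherits this bound.
\end{proof}

\subsection{Privacy of the Circumcenter Mechanism}

\begin{lemma}\label{lem:private}
The circumcenter mechanism is $(\eps,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Fix neighbors $x,x'$. Add the full tables and the matrices $\Pi_s$ to the
transcript of releases; their distributions do not depend on the database. The
transcript so far then determines the current $V_s$ and $F_s$, as well as all
earlier answers $a_{t,i}$.

Given the transcript, $\sum_{t'<t}\loss_{t'}(i)$ differs between $x$ and $x'$ by
at most $T/\mu=\eps_0/2$. So each index in Step~1(a) has likelihood ratio in
$[e^{-\eps_0},e^{\eps_0}]$. The same is true of each Laplace release.

Call a Gaussian release \emph{safe} if its mean is defined for both $x$ and
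$x'$, and the two means are at most $64\sqrt m/\ell$ standard deviations apart.
Safety depends only on the transcript and the fixed pair $x,x'$. Consider a
modified process that outputs $\bot$ from the first unsafe release onward.
Proposition~\ref{prop:comp} applies to it with
\[
\rho=mT\eps_0^2+\frac{T(\tau+1)}2\Bigl(\frac{64\sqrt m}{\ell}\Bigr)^2
\le2mT\eps_0^2=\frac{\eps^2}{32L}.
\]
Since $L\ge\ln(2/\delta)$, the modified process satisfies~\eqref{eq:dp} on
$x,x'$ with parameters $(\eps,\delta/2)$.

In a typical execution on either input, every release is safe. For $z_s$ this
is~\eqref{eq:sens}. For $u$, the means are at most
$2\Lambda_\tau/\ell\le1/(50\ell)$ apart, and the standard deviation is
$1/(100\sqrt L)$. So on each input the real and modified processes are within
total variation distance $\delta/10$. The real process therefore
satisfies~\eqref{eq:dp} with additive term
$\delta/2+(1+e)\delta/10\le\delta$.
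\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After Lemmas~\ref{lem:typical}, \ref{lem:useful}, and~\ref{lem:private}, only
the running time remains. A probe of $(V_0,F_0)$ takes one evaluation. A probe
of $(V_s,F_s)$ takes $P^{O(N)}$ probes of $(V_{s-1},F_{s-1})$, and each stage
multiplies the bit length by at most $P^{O(N)}$. The total time is thus
$P^{O(N\tau)}$. We have $\log P,\tau,q=O(L)$ and $m=O(nL)$, so
$\ell=O(L^2\sqrt n/\eps)$ and $N\tau\log P=O(L^5\sqrt n/\eps)$.
\end{proof}

\section{The Smoothing Procedure}\label{sec:smooth}

We now prove Theorem~\ref{thm:smooth}. In this section $x,y,z$ range over $V$.
Let $\Lambda=\diam(F(V))$ and $\Delta=n|X|$. A Hamming ball of radius $d$
contains at most $\Delta^d$ databases.

\subsection{Growing the Balls}

For each $x$ we define sets $A_0(x)\subseteq\cdots\subseteq A_N(x)\subseteq F(V)$,
together with random experiments that return an element of $V$, called
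\emph{draws at $x$}. Let $M=C_1P^3$ for a large constant $C_1$.

Put $A_0(x)=\{F(x)\}$. A \emph{draw of order $0$} picks $d\in[n]$ uniformly and
then a uniform database at distance $d$ from $x$. It returns that database if it
lies in $V$, and returns $x$ otherwise. For each \emph{phase}
$j=0,\ldots,N-1$, we make three definitions.
\begin{enumerate}
\item Let $y_1,\ldots,y_M$ be independent draws of order $j$ at $x$, whose
random bits are stored in entry $(x,j)$ of the table. Set
\[
A_{j+1}(x)=A_j(x)\cup A_j(y_1)\cup\cdots\cup A_j(y_M).
\]
\item Say that $y$ \emph{escapes $x$ in phase $j$} if $A_j(y)$ is not contained
in the circumball of $A_{j+1}(x)$.
\item A \emph{draw of order $j+1$} at $x$ makes $\Delta$ independent draws of
order $j$ at $x$. It returns the first of them that escapes $x$ in phase $j$. If
none escapes, it returns the first.
\end{enumerate}

Suppose that a set $A_j(\cdot)$ and a draw of order $j$ each cost at most $Q_j$
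probes. The definitions show that we can take $Q_{j+1}\le(2M+2\Delta+1)Q_j$. So
all of these objects can be computed with $P^{O(N)}$ probes.

\begin{lemma}\label{lem:escape}
With probability at least $1-e^{-L}$, for all $x,y\in V$, the database $y$
escapes $x$ in at most $2|x-y|$ phases.
\end{lemma}

\begin{proof}
Fix $x$. Given the table, let $p_j$ be the distribution of a fresh draw of order
$j$ at $x$. Let $\beta_j$ be the $p_j$-mass of the databases that escape $x$ in
phase $j$. We first show that, with high probability, $\beta_j\le\beta$, where
$\beta=1/(2\Delta N)$.

Condition on the table entries of the phases before $j$. This fixes $p_j$ and all
the sets $A_j(\cdot)$, while $y_1,\ldots,y_M$ remain independent samples from
$p_j$. For $I\subseteq[M]$ of size $K+1$, let $B_I$ be the circumball of
$A_j(x)\cup\bigcup_{i\in I}A_j(y_i)$. The circumball of $A_{j+1}(x)$ equals $B_I$
for some $I$. Now fix $I$ and the samples that it indexes. If
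$\Pr_{y\sim p_j}[A_j(y)\not\subseteq B_I]>\beta$, then $B_I$ contains the sets of
all the remaining samples with probability at most $e^{-\beta(M-K-1)}$. Hence,
for large $C_1$,
\[
\Pr[\beta_j>\beta]\le M^{K+1}e^{-\beta(M-K-1)}\le\frac{e^{-L}}{N|X|^n}.
\]
By a union bound we may assume that $\beta_j\le\beta$ for all $x$ and $j$.

If $y$ does not escape $x$ in phase $j$, then
$p_{j+1}(y)=(1-\beta_j)^{\Delta-1}p_j(y)$. If it does, then
\[
p_{j+1}(y)=p_j(y)\sum_{i=0}^{\Delta-1}(1-\beta_j)^i
\ge\Delta(1-\beta_j)^{\Delta-1}p_j(y).
\]
The product of the $N$ factors $(1-\beta_j)^{\Delta-1}$ is at least $1/2$. Suppose
that $|x-y|=d\ge1$ and that $y$ escapes $b$ times. Since
$p_0(y)\ge\Delta^{-d}/n$ and $\Delta\ge2n$, we get
$1\ge p_N(y)\ge\Delta^{b-d-1}$. So $b\le d+1\le2d$. Finally, $x$ never escapes
itself.
\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem:escape}. Let $c_j(x)$ and
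$R_j(x)$ be the center and radius of the circumball of $A_j(x)$. Let $S(x,y)$ be
the set of phases in which either of $x,y$ escapes the other. Then
$S(x,y)=S(y,x)$ and $|S(x,y)|\le4|x-y|$. Outside these phases the centers of $x$
and $y$ are close, however far apart $x$ and $y$ may be.

\begin{lemma}\label{lem:dense}
For every set $U$ of phases,
\[
\Bigl\|\sum_{j\in U\setminus S(x,y)}\bigl(c_j(y)-c_j(x)\bigr)\Bigr\|
\le3\Lambda\sqrt{|U|}.
\]
\end{lemma}

\begin{proof}
Let $\iota_j(x)=R_{j+1}(x)^2-R_j(x)^2$. These numbers are nonnegative and sum to
at most $\Lambda^2$. Let $j\notin S(x,y)$. Since $y$ does not escape $x$,
inequality~\eqref{eq:ball} gives
$\|c_j(y)-c_{j+1}(x)\|^2\le R_{j+1}(x)^2-R_j(y)^2$. Since $x$ does not escape
$y$, we have $0\le R_{j+1}(y)^2-R_j(x)^2$. Adding the two,
\[
\|c_j(y)-c_{j+1}(x)\|^2\le\iota_j(x)+\iota_j(y).
\]
Also $\|c_{j+1}(x)-c_j(x)\|^2\le\iota_j(x)$, again by~\eqref{eq:ball}. Therefore
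$\|c_j(y)-c_j(x)\|^2\le4\iota_j(x)+2\iota_j(y)$. The sum of these bounds is at
most $6\Lambda^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We collect the exceptional phases in the vector
\[
\omega(x,y)=\sum_{j\in S(x,y)}\bigl(c_j(y)-c_j(x)\bigr).
\]
It satisfies $\omega(y,x)=-\omega(x,y)$ and $\|\omega(x,y)\|\le4\Lambda|x-y|$. It
is also nearly additive.

\begin{lemma}\label{lem:additive}
If $|x-y|\le d$ and $|x-z|\le d$, then
$\|\omega(x,y)+\omega(y,z)-\omega(x,z)\|\le36\Lambda\sqrt d$.
\end{lemma}

\begin{proof}
Let $U=S(x,y)\cup S(y,z)\cup S(x,z)$, so that $|U|\le16d$. If each of the three
sums is extended to all of $U$, the expression becomes zero. By
Lemma~\ref{lem:dense}, each extension changes it by at most $12\Lambda\sqrt d$.
\end{proof}

\subsection{From Long Distances to Neighbors}

Say that a map $h:V\to\bR^K$ is \emph{$\kappa$-regular at scale $d$} if
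\[
\|h(y)-h(x)-\omega(x,y)\|\le\kappa\Lambda\sqrt d
\quad\text{whenever }|x-y|\le d .
\]
Since $N=q\ell$, Lemma~\ref{lem:dense} shows that $h_\ell=\sum_{j<N}c_j$ is
$3\sqrt q$-regular at scale $\ell$. We now define maps
$h_{\ell/2},h_{\ell/4},\ldots,h_1$. Given $h_{2d}$, let
\[
Y_r(x)=\{h_{2d}(z)-\omega(x,z):z\in V,\ |x-z|\le rd\},\qquad r=0,1,2 .
\]
Let $g_r(x)$ be the circumcenter of $Y_r(x)$, and set
\[
h_d(x)=\tfrac14\bigl(g_0(x)+2g_1(x)+g_2(x)\bigr).
\]
The next lemma shows that halving the scale increases $\kappa$ only by an
additive constant.

\begin{lemma}\label{lem:halve}
If $h_{2d}$ is $\kappa$-regular at scale $2d$, then $h_d$ is
$(\kappa+51)$-regular at scale $d$.
\end{lemma}

\begin{proof}
Put $\Gamma=\kappa\Lambda\sqrt{2d}$ and $\gamma=36\Lambda\sqrt d$, and write
$\varrho_r(x)=R(Y_r(x))$. Every point of $Y_2(x)$ is within $\Gamma$ of
$h_{2d}(x)$. Hence $0=\varrho_0(x)\le\varrho_1(x)\le\varrho_2(x)\le\Gamma$.

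Let $|x-y|\le d$ and $r\in\{0,1\}$. If $|x-z|\le rd$, then $|y-z|\le(r+1)d$. By
Lemma~\ref{lem:additive}, every point of $Y_r(x)+\omega(x,y)$ is then within
$\gamma$ of a point of $Y_{r+1}(y)$. It is thus within
$\varrho_{r+1}(y)+\gamma$ of $g_{r+1}(y)$. Inequality~\eqref{eq:ball} gives the
first bound below, and exchanging $x$ with $y$ gives the second:
\begin{align*}
\|g_{r+1}(y)-g_r(x)-\omega(x,y)\|^2
&\le\varrho_{r+1}(y)^2-\varrho_r(x)^2+2\Gamma\gamma+\gamma^2,\\
\|g_r(y)-g_{r+1}(x)-\omega(x,y)\|^2
&\le\varrho_{r+1}(x)^2-\varrho_r(y)^2+2\Gamma\gamma+\gamma^2.
\end{align*}
For $r=0,1$ there are four vectors on the left, and their average is
$h_d(y)-h_d(x)-\omega(x,y)$. The radii on the right telescope. By convexity,
\[
\|h_d(y)-h_d(x)-\omega(x,y)\|^2
\le\frac{\varrho_2(x)^2+\varrho_2(y)^2}4+2\Gamma\gamma+\gamma^2
\le\Bigl(\frac\Gamma{\sqrt2}+\sqrt2\,\gamma\Bigr)^2 .
\]
Finally, $\Gamma/\sqrt2+\sqrt2\gamma\le(\kappa+51)\Lambda\sqrt d$.
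\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Define $\hat F=h_1/N$. By Lemma~\ref{lem:halve}, $h_1$ is
$(3\sqrt q+51\log_2\ell)$-regular at scale $1$. For neighbors $x,y$ we also have
$\|\omega(x,y)\|\le4\Lambda$. Since $q\ge100\log_2(2\ell)$,
\[
\|\hat F(y)-\hat F(x)\|
\le\frac{(4+3\sqrt q+51\log_2\ell)\Lambda}{q\ell}\le\frac\Lambda\ell .
\]
This proves~(a).

Each value of $h_\ell/N$ is a convex combination of points of $F(V)$. If
$|x-z|\le2d$, then $\omega(x,z)/N$ is a combination of such points whose
coefficients sum to zero and whose weight is at most $16d/N$. Each $h_d(x)$ is a
convex combination of points of $Y_2(x)$. So the passage from $h_{2d}/N$ to
$h_d/N$ preserves the sum of the coefficients and adds at most $16d/N$ to the
weight. Summing over $d=\ell/2,\ldots,1$ proves~(b).

One value of $h_d$ requires at most $\Delta^{2d}$ values of each of $h_{2d}$ and
$\omega$, and the product of these factors over all scales is at most
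$\Delta^{2\ell}$. Values of $h_\ell$ and $\omega$ are computed from the sets
$A_j(\cdot)$, at a cost of $P^{O(N)}$ probes. The remaining work consists of
rational arithmetic and circumcenter computations on sets of size $P^{O(N)}$. The
bit length grows by a factor $\mathrm{poly}(K,N)$ in forming $h_\ell$ and
$\omega$, and by a factor $\mathrm{poly}(K)$ at each of the $\log_2\ell$ scales.
None of these bounds depends on the event of Lemma~\ref{lem:escape}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

This section shows that the exponent $\sqrt n$ in Theorem~\ref{thm:upper} cannot
be improved, even if we allow a much larger error.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently
large $n$ and all $k\ge n$. Let $E=c\min\{n,\sqrt{k/\ln n}\}$. Every mechanism for
$k$ queries on $\{0,1\}^n$ that is $(1,1/n)$-differentially private and
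$(E,1/3)$-useful makes more than $2^{c\sqrt n}$ evaluations in the worst case.
\end{theorem}

We first define a random list of queries from a labeled tree and a choice of
root. We then show that a fast mechanism does not notice when the root is moved.
Finally, we show that such a mechanism cannot be both private and useful. The
parameters are
\begin{gather*}
b=10^8,\qquad \alpha=\tfrac13\bigl(16(b+1)^2\bigr)^{-3},\qquad c=\alpha/100,\\
D=\lfloor\alpha n\rfloor,\qquad r=\lfloor\tfrac14\ln n\rfloor,\qquad
\vartheta=\frac2{3\alpha n},\qquad k'=\lfloor k/2\rfloor .
\end{gather*}
We assume throughout that $n$ is large.

\subsection{The Hard Queries}

Consider the infinite tree in which every vertex has degree $b+1$. The distance
$\dist(e,v)$ from an edge to a vertex is measured from the nearer endpoint. We
give the tree three independent families of labels.
\begin{enumerate}
\item \emph{Databases} $x_v\in\{0,1\}^n$. The database at one vertex is uniform.
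Each edge flips an independent, uniformly random coordinate.
\item \emph{Angles} $\phi_v\in(\bR/2\pi\mathbb Z)^{k'}$. The angles at one vertex
are uniform. Along an oriented edge $e=(u,v)$ we have
$\phi_v=\phi_u+\vartheta\xi_e$. The vectors $\xi_e\in\{\pm1\}^{k'}$ are uniform
and independent across edges, and the reversed edge $\bar e$ has
$\xi_{\bar e}=-\xi_e$.
\item \emph{Traps} $\chi(e,t)\in\{0,1\}$, for each unoriented edge $e$ and each
$0\le t<D$. These bits are independent, and each equals $1$ with probability
$1/D$.
\end{enumerate}
The joint distribution of the labels is invariant under all automorphisms of the
tree.

Now choose a root $o$. A vertex $v$ is \emph{alive} if $\chi(e,t)=0$ for every
edge $e$ on the path from $o$ to $v$ and every $t<D$ with $t\le\dist(e,v)$.
Ancestors of an alive vertex are alive. Define $G(v)\in[0,\alpha n]^k$ to have the
coordinates $\frac{\alpha n}2(1+\cos\phi_{v,i})$ and
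$\frac{\alpha n}2(1+\sin\phi_{v,i})$ for $i\in[k']$, followed by a zero if $k$ is
odd. Each coordinate of $G$ changes by at most $1/3$ along an edge. The queries
are
\begin{equation}\label{eq:query}
f_i^o(y)=\max\Bigl\{0,\
\max_{\substack{v\text{ alive}\\ \dist(o,v)\le D}}
\bigl(G_i(v)-|y-x_v|\bigr)\Bigr\},\qquad i\in[k].
\end{equation}
They have sensitivity at most $1$ for every labeling.

An evaluation of these queries depends on few vertices. Say that the edge from a
parent $u$ to its child $v$ \emph{moves toward $y$} if $|y-x_v|<|y-x_u|$. If
$|y-x_o|\le2\alpha n$, call a vertex $v$ of depth at most $D$ a \emph{candidate}
for $(o,y)$ when at least a third of the edges move toward $y$ in every final
segment of the path from $o$ to $v$. (In particular, $o$ is a candidate.) If
$|y-x_o|>2\alpha n$, there are no candidates. Candidates do not depend on the
traps.

\begin{lemma}\label{lem:cand}
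\begin{enumerate}
\item[(a)] If $f_i^o(y)>0$, then every vertex that attains the maximum
in~\eqref{eq:query} is a candidate for $(o,y)$.
\item[(b)] With probability at least $1-2^{-n}$, there are at most $n$ candidates
for $(o,y)$ for every $y$.
\item[(c)] With probability at least $0.99$, the only candidate for $(o,x_o)$ is
$o$. In that case $f^o(x_o)=G(o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ attain a positive maximum. Then $|y-x_v|<\alpha n$, so
$|y-x_o|\le2\alpha n$. The ancestor $u$ that lies $s$ steps above $v$ also appears
in the maximum, so $|y-x_v|-|y-x_u|\le s/3$. Each edge changes the distance to $y$
by $\pm1$. Hence at least $s/3$ of these $s$ edges move toward $y$, which
proves~(a).

Condition on $x_o$ and fix $y$ with $|y-x_o|\le2\alpha n$. Fix a subtree that
contains $o$, has depth at most $D$, and has $s$ edges. Reveal the coordinates
flipped by its edges, parents first. Each edge moves toward $y$ with conditional
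probability at most $(2\alpha n+D)/n\le3\alpha$. So at least $s/3$ of them do with
probability at most $2^s(3\alpha)^{s/3}=(8(b+1)^2)^{-s}$. A subtree is determined
by a depth-first tour, so there are at most $(b+1)^{2s}$ such subtrees. The
probability that one of them has at least $s/3$ edges moving toward $y$ is
therefore at most $8^{-s}$.

Build the subtree spanned by the candidates by adding their paths from $o$ one at
a time. The new edges at each step form a final segment of a candidate's path.
Thus at least a third of the edges of this subtree move toward $y$. A union bound
over $y$ and over $s\ge n$ proves~(b).

There are at most $(b+1)^s$ vertices at depth $s$. So for $y=x_o$, the expected
number of candidates other than $o$ is at most
$\sum_{s\ge1}(8(b+1))^{-s}<0.01$. If there are none, then $f^o(x_o)=G(o)$
by~(a) and the bound $f^o_i(x_o)\ge G_i(o)\ge0$.
\end{proof}

\subsection{Hiding the Root}

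A \emph{search} is an algorithm that adaptively tests whether vertices are alive.
Its random choices are independent of the traps.

\begin{lemma}\label{lem:search}
A search that makes $Q$ tests finds an alive vertex of depth at least $D/2$ with
probability at most $Q\exp(-\sqrt D/20)$.
\end{lemma}

\begin{proof}
Let $D_0=\lceil D/2\rceil$. We can replace a test by a walk down from the root
that stops at the first dead vertex. So, allowing $QD$ tests, we may assume that
each test is of a previously untested child of a vertex known to be alive. We also
assume that the search stops on finding an alive vertex of depth $D_0$.

For a tested vertex $u$, let $e(u)$ be the edge to its parent. Let $H(u)$ be the
greatest distance from $u$ to a tested descendant, counting $u$ itself. Call the
bits $\chi(e(u),t)$ with $t\le H(u)$ \emph{exposed}. The exposed bits determine
all test results so far, and the other bits retain their original distribution.
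Call $u$ \emph{blocked} if one of its exposed bits is $1$. Nothing can be tested
below a dead vertex, so $H(u)$ never changes once $u$ is blocked. Call a tested
vertex \emph{open} if neither it nor any of its ancestors is blocked. With
$w=\lceil3\sqrt D\rceil$, define the potential
\[
W=\sum_{u\text{ open}}\exp\bigl(H(u)/2w\bigr).
\]
We claim that each test increases $W$ by at most $3$ in conditional expectation.

Suppose that the new vertex has a blocked ancestor. Then the test does not change
$H$ at or above that ancestor, and $W$ is unchanged.

Otherwise, let $u_0$ be the new vertex and let $u_1,\ldots,u_j$ be the ancestors
at which $H$ changes. They are consecutive and open, and $H(u_t)$ rises from $t-1$
to $t$. Before we account for new blocks, $W$ therefore rises by exactly
$\exp(j/2w)$. If $j<2w$, this is at most $3$. Suppose that $j\ge2w$. The test
exposes the fresh bits $\chi(e(u_t),t)$ for $0\le t\le j$. One of
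$u_{j-w+1},\ldots,u_j$ becomes blocked with probability
$1-(1-1/D)^w\ge w/(2D)$. In that event the $w$ vertices
$u_{j-2w+1},\ldots,u_{j-w}$ cease to be open, and each of them removes at least
$\exp(j/2w-1)$ from $W$. The expected loss is at least
\[
\frac{w^2}{2D}\exp(j/2w-1)\ge\exp(j/2w),
\]
which cancels the gain. This proves the claim.

Initially $W=0$, so its final expectation is at most $3QD$. If the search
succeeds, then all exposed bits on the path to the final vertex are zero. The
child of $o$ on this path is then open, and $W\ge\exp((D_0-1)/2w)$. By Markov's
inequality, success has probability at most $3QD\exp(-(D_0-1)/2w)$. For large $D$
this is at most $Q\exp(-\sqrt D/20)$.
\end{proof}

For the rest of the section, suppose toward a contradiction that $\cM$ is private
and useful as in Theorem~\ref{thm:lower}, and makes at most $2^{c\sqrt n}$
evaluations. Write $\cM^o(x)$ for its output on database $x$ with the queries
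$f^o$. Call a path \emph{clean} if all trap bits on its edges are zero.

\begin{lemma}\label{lem:move}
Let $\dist(o,o')=2r+1$, and condition on the path between $o$ and $o'$ being
clean. When run with the same coins, $\cM^o(x_{o'})$ and $\cM^{o'}(x_{o'})$ differ
with probability at most $0.01$.
\end{lemma}

\begin{proof}
We define a search in the tree rooted at $o$, without any conditioning. It is
given the databases, the angles, and the coins of $\cM$. It gives up unless
Lemma~\ref{lem:cand}(b) holds for both roots. Otherwise it simulates
$\cM^o(x_{o'})$. For each evaluation at a database $y$, it tests all candidates
for $(o,y)$ and for $(o',y)$. By Lemma~\ref{lem:cand}(a), the results determine
$f^o(y)$. The search makes at most $2n\cdot2^{c\sqrt n}$ tests.

When the path is clean, the same vertices are alive for the two roots. Suppose
that the two runs differ. Then the simulation reaches a $y$ with
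$f_i^o(y)\ne f_i^{o'}(y)$ for some $i$. The larger of these values is positive. It
is attained at an alive candidate for the corresponding root, and this candidate
must be at distance more than $D$ from the other root. In either case its distance
from $o$ exceeds $D-2r-1\ge D/2$, so the search succeeds.

The path is clean with probability $(1-1/D)^{D(2r+1)}\ge4^{-(2r+1)}$. By
Lemma~\ref{lem:search}, the conditional probability that the runs differ is at
most
\[
4^{2r+1}\Bigl(2^{1-n}+2n\,2^{c\sqrt n}\exp(-\sqrt D/20)\Bigr).
\]
This tends to zero because $c\le\sqrt\alpha/40$.
\end{proof}

\subsection{The Conflict Between Privacy and Utility}

We read an output of $\cM$ as a vector of angles $\hat\phi$: rescale each pair of
answers to estimates of a cosine and a sine, and take the angle of the resulting
point in the plane. If the output is within $E$ of $G(v)$ in every coordinate,
then each estimate has error at most $3\vartheta E\le0.02$. Each $\hat\phi_i$ is
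then within $\arcsin(3\sqrt2\,\vartheta E)\le7\vartheta E$ of $\phi_{v,i}$.

For an oriented edge $e=(u,v)$, let $\phi_e=\phi_u+\vartheta\xi_e/2$ be its
midpoint, which is also the midpoint of $\bar e$. Say that an output is
\emph{near} $e$ if $\hat\phi=\phi_e+\vartheta g$ for some $g\in\bR^{k'}$ with
$\|g\|_\infty\le8E$. Say that it is \emph{beyond} $e$ if, in addition,
$\langle\xi_e,g\rangle\ge0$. An output that is near $e$ is beyond $e$ or beyond
$\bar e$.

Fix $o$, and let $\mathcal J$ be the set of the $J=(b+1)b^r$ edges that lead from
depth $r$ to depth $r+1$. Privacy forces the output to be beyond many of these
edges at once.

\begin{lemma}\label{lem:many}
The expected number of edges of $\mathcal J$ that $\cM^o(x_o)$ is beyond is at
least $n^3$.
\end{lemma}

\begin{proof}
Fix $e\in\mathcal J$. Choose $o'$ so that $e$ is the middle edge of a path of
length $2r+1$ from $o$ to $o'$, and condition on this path being clean. Let $p$ be
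the conditional probability that $\cM^o(x_o)$ is beyond $e$. Some automorphism of
the tree reverses the path, and it preserves the conditional distribution of the
labels. Hence $\cM^{o'}(x_{o'})$ is beyond $\bar e$ with the same probability $p$.

By Lemma~\ref{lem:cand}(c) and usefulness, $\cM^{o'}(x_{o'})$ is within $E$ of
$G(o')$ with probability at least $0.65$. It is then near $e$, because
$r+1\le E$. So it is beyond $e$ with probability at least $0.65-p$. By
Lemma~\ref{lem:move}, $\cM^o(x_{o'})$ is beyond $e$ with probability at least
$0.64-p$.

For every labeling, $|x_o-x_{o'}|\le2r+1$. Apply~\eqref{eq:dp} that many times
with the queries $f^o$, and average over the labels:
\[
0.64-p\le\exp(2r+1)\Bigl(p+\frac{2r+1}n\Bigr).
\]
Since $\exp(2r+1)=O(\sqrt n)$, it follows that $p\ge\frac14\exp(-2r-1)$.

Removing the conditioning costs a factor of at most $4^{2r+1}$. The expected
number of edges is thus at least
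\[
b^{r+1}\,4^{-(2r+2)}\exp(-2r-2)\ge\exp(12(r+1))\ge n^3. \qedhere
\]
\end{proof}

The vectors $\xi_e$ are nearly orthogonal, and this limits how many edges any
output can be beyond.

\begin{lemma}\label{lem:few}
With probability at least $1-1/J$ over the angles, no output is beyond $n^2$ or
more edges of $\mathcal J$.
\end{lemma}

\begin{proof}
For $e\in\mathcal J$, let $\zeta_e$ be the sum of the vectors $\xi$ on the $r$
edges that lead from $o$ to $e$. The inner product $\langle\xi_e,\zeta_e\rangle$
is a sum of $rk'$ independent signs. By Hoeffding's inequality,
\begin{equation}\label{eq:orth}
\langle\xi_e,\zeta_e\rangle\ge-k'/4\quad\text{for all }e\in\mathcal J,
\end{equation}
except with probability $J\exp(-k'/32r)\le1/(2J)$.

Let $s=\lceil(72E)^2\rceil\le n^2$, and fix $I\subseteq\mathcal J$ of size $s$.
The norm $\|\sum_{e\in I}\xi_e\|_1$ has mean at most $k'\sqrt s\le sk'/(72E)$.
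Changing one of the $sk'$ signs changes it by at most $2$. By McDiarmid's
inequality,
\begin{equation}\label{eq:l1}
\Bigl\|\sum_{e\in I}\xi_e\Bigr\|_1<\frac{sk'}{36E}
\end{equation}
except with probability $\exp(-sk'/(2(72E)^2))\le J^{-2s}$. The last step uses
$E^2\le c^2k/\ln n$ and $\ln J\le5\ln n$. There are at most $J^s$ sets $I$.
So~\eqref{eq:l1} holds for all of them, except with probability
$J^{-s}\le1/(2J)$.

Assume~\eqref{eq:orth} and~\eqref{eq:l1}, and suppose that an output is beyond
every edge of a set $I$ of size $s$. For each $e\in I$ we can write
$\hat\phi=\phi_o+\vartheta g'$ with $g'=g+\zeta_e+\xi_e/2$, where
$\|g\|_\infty\le8E$ and $\langle\xi_e,g\rangle\ge0$. Then $\|g'\|_\infty\le9E$.
Since $9\vartheta E<\pi$, the vector $g'$ is determined by $\hat\phi$ and is the
same for every $e\in I$. By~\eqref{eq:orth}, $\langle\xi_e,g'\rangle\ge k'/4$.
Summing over $I$,
\[
\frac{sk'}4\le\Bigl\langle\sum_{e\in I}\xi_e,\ g'\Bigr\rangle
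\le9E\,\Bigl\|\sum_{e\in I}\xi_e\Bigr\|_1,
\]
which contradicts~\eqref{eq:l1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:few}, the expected number of edges of $\mathcal J$ that
$\cM^o(x_o)$ is beyond is at most $n^2+1$. This contradicts
Lemma~\ref{lem:many}.
\end{proof}

\section{Conclusion}

For general low-sensitivity queries, the exhaustive search in the median mechanism
can be shortened considerably, but it cannot be removed. With polynomially many
queries and a domain of polynomial size, $2^{\Omega(\sqrt n)}$ evaluations are
needed to improve substantially on independent noise, and time
$2^{\tilde O(\sqrt n)}$ is enough for nearly optimal error. Linearity is therefore
essential to efficient mechanisms such as that of~\cite{HR10}.

Two questions remain. Our lower bound covers interactive mechanisms, but the
circumcenter mechanism needs its queries in advance. We do not know whether
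adaptively chosen queries can be answered with nearly optimal error in time
$2^{o(n)}$. If they cannot, then interaction carries a large computational cost in
a setting where, as~\cite{RR10} showed, it costs little in accuracy. Second, our
lower bound applies to mechanisms that evaluate their queries, and we do not claim
that the hard queries have small circuits. It is open whether the same bound
holds, under a cryptographic assumption, for mechanisms that are given the queries
as circuits.

\end{document}
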